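\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}
\newtheorem{alg}{Algorithm}
\newdefinition{exa}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\begin{frontmatter}
\title{Sharp mean square preconvergence of the randomized extended Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang and Li computed the mean of the error $x_k-x_\star$ of the randomized extended Kaczmarz (REK) method along each right singular vector of $A$. We bound the mean square of these components, relative to the current error, for an arbitrary linear system. The share of each singular vector in the mean squared error has a limit. For generic initial data, the limit of $\E[\|A(x_k-x_\star)\|_2^2]/\E[\|x_k-x_\star\|_2^2]$ is below $3\sigma_r^2$, where $\sigma_r$ is the smallest nonzero singular value, and the singular values above $\tau\sigma_r$, $\tau\ge2$, carry a limiting share below $1/(\tau^2-1)$. Both bounds are optimal. We also characterize when the error aligns completely with the last singular vector, and give a bound that holds at every iteration without a spectral gap and is optimal up to logarithmic factors. Three examples establish the optimality statements.
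\end{abstract}
\end{frontmatter}

\section{Introduction}
The Kaczmarz method \cite{K} approaches a solution of the linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\mathbb{R}^{m\times n},\quad b\in\mathbb{R}^m,
\end{equation}
by enforcing one equation at a time. We measure its error against $x_\star=A^\dagger b$, the least squares solution of minimum norm.

For consistent systems, Strohmer and Vershynin \cite{SV} showed that the randomized Kaczmarz (RK) method converges linearly in mean square. Agaskar, Wang and Lu \cite{AWL} expressed its mean squared error exactly through a linear operator on second moments. More recently, Derezi\'nski and Dong \cite{DD} bounded its mean squared residual by $3\|A\|_F^2\|x_0-x_\star\|_2^2/(k+1)$.

For inconsistent systems, the RK iterates only reach a neighborhood of $x_\star$ \cite{N}. The randomized extended Kaczmarz (REK) method of Zouzias and Freris \cite{ZF} removes this obstruction with a second iteration on the columns of $A$. Its mean square error bound was refined by Du \cite{Du}.

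Both methods tend to be fastest in their first iterations. For the RK method, Jiao, Jin and Lu \cite{JJL} explained this by splitting the error between two singular subspaces, and Steinerberger \cite{S} found the mean of the error along each right singular vector. Componentwise analyses now also exist for noisy systems \cite{B} and for stochastic gradient descent \cite{CN}. The work closest to ours is that of Zhang and Li \cite{ZL}, whose main theorem gives these means for the REK method. They inferred that components belonging to larger singular values decay faster, and that the error turns towards the last singular vector. However, a signed component can have a small mean without being small, so these conclusions require more than first moments.

In this paper, we settle both points in mean square, for every system (\ref{sys}). Theorem \ref{limit} shows that the distribution of the error over the singular vectors has a limit and bounds this limit with optimal constants. Theorem \ref{exact} shows that the alignment is complete only for exceptional matrices: generically, all components decay at the same rate, and the singular values govern their relative sizes. Theorems \ref{finite} and \ref{gap} treat a fixed iteration $k$. Unlike the bounds in \cite{DD,Du}, the bounds of Theorems \ref{limit} and \ref{finite} are relative to the current error, as a statement about its direction must be.

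Section \ref{sec2} fixes the notation, Section \ref{sec3} contains the theorems and their proofs, and Section \ref{sec4} gives the extremal examples.

\section{Notations and preliminaries}\label{sec2}
We write $a_i^T$ for the $i$th row of $A$, $A_{(j)}$ for its $j$th column, $\cR(A)$ for its range, and $y^{(i)}$ for the $i$th entry of a vector $y$. The nonzero singular values are $\sigma_1\ge\dots\ge\sigma_r$, with orthonormal singular vectors satisfying $Av_\ell=\sigma_\ell u_\ell$, and $\kappa=\|A\|_F/\sigma_r$. We assume $r\ge2$, since for $r=1$ the method ends after one step. Thus $\kappa^2\ge r\ge2$. The following version of the REK method is the one studied in \cite{Du,ZL}.

\begin{alg}\label{alg1}
The REK method
\begin{enumerate}[]
\item INPUT: $A$, $b$, $x_0\in\cR(A^T)$ and $z_0\in b+\cR(A)$
\item For $k=1,2,\ldots$ do, with all draws independent,
\item \quad Draw $j$ with probability $\|A_{(j)}\|_2^2/\|A\|_F^2$ and set $z_k=z_{k-1}-\frac{A_{(j)}^Tz_{k-1}}{\|A_{(j)}\|_2^2}A_{(j)}$
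\item \quad Draw $i$ with probability $\|a_i\|_2^2/\|A\|_F^2$ and set $x_k=x_{k-1}-\frac{a_i^Tx_{k-1}-b^{(i)}+z_k^{(i)}}{\|a_i\|_2^2}a_i$
\item End for
\end{enumerate}
\end{alg}

Dividing $A$, $b$ and $z_0$ by $\|A\|_F$ does not change $x_k$, so \emph{we assume $\|A\|_F=1$ throughout}. Put $\lambda_\ell=\sigma_\ell^2$ and $q_\ell=1-\lambda_\ell\in(0,1)$. The errors are
\[
e_k=x_k-x_\star\in\cR(A^T),\qquad w_k=z_k-(b-Ax_\star)\in\cR(A).
\]
We assume $(e_0,w_0)\ne0$ and set $\alpha_\ell=\langle e_0,v_\ell\rangle$ and $\beta_\ell=\langle w_0,u_\ell\rangle$. In this notation, the main theorem of \cite{ZL} reads
\begin{equation}\label{ZL}
\E[\langle e_k,v_\ell\rangle]=q_\ell^k(\alpha_\ell-k\sigma_\ell\beta_\ell).
\end{equation}

Zero rows and columns are never drawn, and the indices $i,j$ range over the others. Let $P_i$ and $Q_j$ be the orthogonal projectors onto the lines spanned by $a_i$ and $A_{(j)}$. Then $\E[P_i]=A^TA$, $\E[Q_j]=AA^T$, and
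\begin{equation}\label{rec}
w_k=(I-Q_j)w_{k-1},\qquad e_k=(I-P_i)e_{k-1}-\frac{w_k^{(i)}}{\|a_i\|_2^2}a_i .
\end{equation}
We study $f_{k,\ell}=\E[\langle e_k,v_\ell\rangle^2]$ and $g_{k,\ell}=\E[\langle w_k,u_\ell\rangle^2]$, together with
\[
f_k=\sum_\ell f_{k,\ell},\qquad g_k=\sum_\ell g_{k,\ell},\qquad F_k=\sum_\ell\lambda_\ell f_{k,\ell},\qquad G_k=\sum_\ell\lambda_\ell g_{k,\ell}.
\]
Thus $f_k=\E[\|e_k\|_2^2]$ and $F_k=\E[\|Ae_k\|_2^2]$. The two terms of $e_k$ in (\ref{rec}) are orthogonal, which gives the standard identities
\begin{equation}\label{bal}
g_{k+1}=g_k-G_k,\qquad f_{k+1}=f_k-F_k+g_{k+1}.
\end{equation}
In particular, $g_k$ is nonincreasing, and $g_k\le f_k$ for $k\ge1$.

\section{Convergence analysis}\label{sec3}
We begin with two lemmas. The first is the second moment counterpart of (\ref{ZL}).

\begin{lem}\label{second}
Let $\delta_\ell=\max_i\|P_iv_\ell\|_2^2$ and $\delta'_\ell=\max_j\|Q_ju_\ell\|_2^2$. There are numbers $0\le X_{t,\ell}\le\delta'_\ell G_{t-1}$ and $0\le Y_{t,\ell}\le2\delta_\ell(F_{t-1}+g_t)$ such that, for all $k\ge1$,
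\begin{align}
g_{k,\ell}&=q_\ell^2g_{k-1,\ell}+X_{k,\ell},\label{g}\\
f_{k,\ell}&=q_\ell^{2k}(\alpha_\ell-k\sigma_\ell\beta_\ell)^2+\sum_{t=1}^kq_\ell^{2(k-t)}\big(\lambda_\ell(k-t+1)^2X_{t,\ell}+Y_{t,\ell}\big)\label{f1}\\
&=q_\ell^{2k}(\alpha_\ell^2-2k\sigma_\ell\alpha_\ell\beta_\ell)+\sum_{d=0}^{k-1}q_\ell^{2d}\big((2d+1)\lambda_\ell g_{k-d,\ell}+Y_{k-d,\ell}\big).\label{f2}
\end{align}
\end{lem}

\begin{pf}
We drop the index $\ell$ and define
\[
\xi_t=\langle w_t,u\rangle-q\langle w_{t-1},u\rangle,\qquad
\eta_t=\langle e_t,v\rangle-q\langle e_{t-1},v\rangle+\sigma\langle w_t,u\rangle .
\]
Given all draws before the $t$th column, $\xi_t$ is the centered version of $-\langle Q_jw_{t-1},Q_ju\rangle$. Given all draws before the $t$th row, $\eta_t$ is the centered version of $-(Ae_{t-1}+w_t)^{(i)}\langle a_i,v\rangle/\|a_i\|_2^2$. Hence $\xi_1,\eta_1,\xi_2,\eta_2,\ldots$ are martingale differences, and
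\[
X_t:=\E[\xi_t^2]\le\delta'G_{t-1},\qquad
Y_t:=\E[\eta_t^2]\le\delta\,\E[\|Ae_{t-1}+w_t\|_2^2]\le2\delta(F_{t-1}+g_t).
\]
Solving the two recursions gives
\[
\langle e_k,v\rangle=q^k(\alpha-k\sigma\beta)+\sum_{t=1}^kq^{k-t}\big(\eta_t-(k-t+1)\sigma\xi_t\big).
\]
Now (\ref{g}) and (\ref{f1}) follow from the orthogonality of martingale differences. By (\ref{g}) and $\sum_{d=0}^{s-1}(2d+1)=s^2$,
\[
\sum_{d=0}^{k-1}(2d+1)q^{2d}g_{k-d,\ell}=k^2q^{2k}\beta^2+\sum_{t=1}^k(k-t+1)^2q^{2(k-t)}X_t,
\]
which turns (\ref{f1}) into (\ref{f2}). \qed
\end{pf}

The second lemma extends the second moment operator of \cite{AWL} to the coupled iteration. Let
\[
\cS_k=\big(\E[e_ke_k^T],\ \E[e_kw_k^T],\ \E[w_kw_k^T]\big).
\]
Since $e_k\in\cR(A^T)$ and $w_k\in\cR(A)$, these triples lie in a space of dimension $3r^2$. We give it the Frobenius norm, so that $\|\cS_k\|\le f_k+g_k$.

\begin{lem}\label{oper}
We have $\cS_{k+1}=\cT\cS_k$ for a linear operator $\cT$ with spectrum in $[0,q_r]$. If $0<\varepsilon\le1$ and $\zeta\in\mathbb{C}$ is at distance at least $\varepsilon$ from the spectrum, then $\|(\zeta I-\cT)^{-1}\|\le21\kappa^2\varepsilon^{-3}$.
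\end{lem}

\begin{pf}
By (\ref{rec}), $\cT(S,U,W)=(S',U',W')$ is given by
\begin{align*}
W'&=\E[(I-Q_j)W(I-Q_j)],\\
U'&=(I-A^TA)\widetilde U-A^TW',\\
S'&=\E[(I-P_i)S(I-P_i)]-D-D^T+\textstyle\sum_iW'_{ii}P_i,
\end{align*}
where $\widetilde U=U(I-AA^T)$ and $D=\sum_i(I-P_i)\widetilde U_{(i)}a_i^T$. Thus $\cT=\mathcal D+\mathcal N$, with $\mathcal D$ block diagonal and $\mathcal N$ strictly block triangular. The block of $\mathcal D$ acting on $S$ is self-adjoint, and its quadratic form satisfies
\[
0\le\E[\|(I-P_i)S(I-P_i)\|_F^2]\le\E[\|(I-P_i)S\|_F^2]\le q_r\|S\|_F^2 .
\]
The same holds for the block acting on $W$. The block acting on $U$ is self-adjoint with eigenvalues $q_\ell q_{\ell'}$. This locates the spectrum.

The Cauchy--Schwarz inequality gives $\|D\|_F\le\|U\|_F$. The sum $\sum_i|W'_{ii}|$ is at most the nuclear norm of $W'$, hence at most $\sqrt r\|W\|_F$. So $\|\mathcal N\|\le3+\sqrt r\le4\kappa$. With $R=(\zeta I-\mathcal D)^{-1}$, we have $\|R\|\le1/\varepsilon$ and $(\zeta I-\cT)^{-1}=R+R\mathcal NR+R\mathcal NR\mathcal NR$, which proves the bound. \qed
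\end{pf}

We can now state the main result. Let $\sigma_*$ be the smallest $\sigma_\ell$ with $(\alpha_\ell,\beta_\ell)\ne(0,0)$. For generic initial data, $\sigma_*=\sigma_r$.

\begin{thm}\label{limit}
Let $x_k$ be generated by Algorithm \ref{alg1}. Then the limits
\[
\pi_\ell=\lim_{k\to\infty}\frac{\E[\langle x_k-x_\star,v_\ell\rangle^2]}{\E[\|x_k-x_\star\|_2^2]},\qquad \ell=1,\dots,r,
\]
exist, and
\begin{gather}
\lim_{k\to\infty}\frac{\E[\|A(x_k-x_\star)\|_2^2]}{\E[\|x_k-x_\star\|_2^2]}=\sum_{\ell}\sigma_\ell^2\pi_\ell<3\sigma_*^2,\label{three}\\
\sum_{\ell:\ \sigma_\ell\ge2\sigma_*}(\sigma_\ell^2-\sigma_*^2)\pi_\ell<\sigma_*^2.\label{tail}
\end{gather}
If $\sigma_*=\sigma_r$ and $A$ has no singular value in $(\sigma_r,\sqrt2\sigma_r)$, then
\begin{equation}\label{two}
\sum_\ell\sigma_\ell^2\pi_\ell<2\sigma_r^2 .
\end{equation}
None of the three right-hand sides can be multiplied by a constant smaller than $1$.
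\end{thm}

\begin{pf}
Call $\ell$ active if $f_{k,\ell}+g_{k,\ell}>0$ for some $k$. Then one of $\alpha_\ell,\beta_\ell,X_{t,\ell},Y_{t,\ell}$ is nonzero, and (\ref{f1}) gives $f_k\ge cq_\ell^{2k}$ for some $c>0$ and all large $k$. In particular, $f_k>0$ for large $k$.

By Lemma \ref{oper}, for large $k$ each entry of $\cS_k$ is a linear combination of sequences $k^\nu\rho^k$ with integers $\nu\ge0$ and $0<\rho\le q_r$. Hence $f_k\sim c'k^\nu\rho^k$ for one such pair and some $c'>0$. Since $\|\cS_k\|\le2f_k$ for $k\ge1$, no entry contains a term of larger order, so $\cS_k/f_k$ converges. Thus the $\pi_\ell$ exist, and we may define
\[
\gamma=1-\rho,\qquad \omega_\ell=\lim_{k\to\infty}\frac{g_{k+1,\ell}}{f_k},\qquad \Omega=\sum_\ell\omega_\ell .
\]
For active $\ell$ we have $q_\ell^2\le\rho\le q_r$, and therefore
\begin{equation}\label{gam}
\lambda_r\le\gamma<2\lambda_\ell .
\end{equation}
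In particular, $\gamma<2\sigma_*^2$. For inactive $\ell$ we have $\pi_\ell=\omega_\ell=0$. Dividing (\ref{bal}) by $f_k$ and letting $k\to\infty$ yields
\begin{equation}\label{lim}
\sum_\ell\lambda_\ell\pi_\ell=\gamma+\Omega,\qquad \sum_\ell\lambda_\ell\omega_\ell=\gamma\Omega .
\end{equation}

Next we show that
\begin{equation}\label{key}
\omega_\ell\le\frac{(2\lambda_\ell-\gamma)^2}{2\lambda_\ell}\,\pi_\ell .
\end{equation}
We may assume $\omega_\ell>0$. The first term of (\ref{f2}) is nonnegative if $\beta_\ell=0$. Otherwise it is $o(f_k)$, because (\ref{f1}) gives $f_k\ge ck^2q_\ell^{2k}$ for large $k$. Also, $g_{k-d,\ell}/f_k\to\omega_\ell\rho^{-d-1}$ for each $d$. By Fatou's lemma,
\[
\pi_\ell\ge\lambda_\ell\omega_\ell\sum_{d\ge0}(2d+1)q_\ell^{2d}\rho^{-d-1}.
\]
So the series converges, that is, $y:=\sqrt\rho>q_\ell$. Its sum is
\[
\frac{y^2+q_\ell^2}{(y^2-q_\ell^2)^2}\ge\frac1{2(y-q_\ell)^2}\ge\frac2{(1+y^2-2q_\ell)^2}=\frac2{(2\lambda_\ell-\gamma)^2},
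\]
where we used $2(y^2+q_\ell^2)\ge(y+q_\ell)^2$ and $2y\le1+y^2$. This proves (\ref{key}).

To obtain (\ref{three}), note that for $2\lambda>\gamma$,
\[
\lambda\gamma^2-(4\gamma-3\lambda)(2\lambda-\gamma)^2=4(\lambda-\gamma)^2(3\lambda-\gamma)\ge0 .
\]
With (\ref{gam}) and (\ref{key}), this gives $(4\gamma-3\lambda_\ell)\omega_\ell\le\gamma^2\pi_\ell/2$ for every $\ell$. By (\ref{lim}), the left-hand sides add up to $\gamma\Omega$. Hence
\begin{equation}\label{Om}
\Omega\le\gamma/2,
\end{equation}
and $\sum_\ell\lambda_\ell\pi_\ell\le3\gamma/2<3\sigma_*^2$.

For (\ref{tail}), we use $(2\gamma-\lambda)(2\lambda-\gamma)=\lambda\gamma-2(\lambda-\gamma)^2\le\lambda\gamma$ in the same way:
\[
\gamma\Omega=\sum_\ell(2\gamma-\lambda_\ell)\omega_\ell\le\gamma\sum_{\lambda_\ell<2\gamma}(\lambda_\ell-\gamma/2)\pi_\ell .
\]
Since $\sum_\ell(\lambda_\ell-\gamma/2)\pi_\ell=\gamma/2+\Omega$, it follows that $\sum_{\lambda_\ell\ge2\gamma}(\lambda_\ell-\gamma/2)\pi_\ell\le\gamma/2$. This implies (\ref{tail}) because $\gamma/2<\sigma_*^2$.

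Under the hypothesis of (\ref{two}), each $\lambda_\ell$ equals $\lambda_r$ or is at least $2\lambda_r$, so
\[
(2\lambda_r-\gamma)\Omega=\sum_\ell(2\lambda_r-\lambda_\ell)\omega_\ell\le\lambda_r\sum_{\lambda_\ell=\lambda_r}\omega_\ell\le\frac{(2\lambda_r-\gamma)^2}2 .
\]
Thus $\gamma+\Omega\le\lambda_r+\gamma/2<2\lambda_r$. Optimality is proved in Examples \ref{ex1} and \ref{ex2}. \qed
\end{pf}

\begin{rmk}
By (\ref{tail}), for $\tau\ge2$ the singular values $\sigma_\ell\ge\tau\sigma_*$ together carry a limiting share below $1/(\tau^2-1)$, whatever the dimension. If $\sigma_*=\sigma_r$ and $\sigma_{r-1}>\sqrt2\sigma_r$, then (\ref{two}) gives
\[
1-\pi_r<\frac{\sigma_r^2}{\sigma_{r-1}^2-\sigma_r^2}.
\]
For the experiment in \cite{ZL}, where $\sigma_r\approx10^{-4}$ and $\sigma_{r-1}\approx0.5$, this is about $4\times10^{-8}$.
\end{rmk}

\begin{rmk}
If $w_0=0$, Algorithm \ref{alg1} is the RK method for $Ax=Ax_\star$. Then $\Omega=0$, and the limit in (\ref{three}) is $\gamma<2\sigma_*^2$. The constant $3$ is therefore caused by the column iteration.
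\end{rmk}

The next theorem decides when the remaining shares vanish. We call a family of nonzero vectors connected if it cannot be split into two nonempty, mutually orthogonal subfamilies.

\begin{thm}\label{exact}
Let $\pi_\ell$ be as in Theorem \ref{limit}.
\begin{enumerate}
\item[(i)] If the nonzero rows of $A$ are connected, and so are its nonzero columns, then $\pi_\ell>0$ for every $\ell$.
\item[(ii)] If $\sigma_*=\sigma_r<\sigma_{r-1}$, then $\pi_r=1$ if and only if each row of $A$ is parallel or orthogonal to $v_r$.
\end{enumerate}
\end{thm}

\begin{pf}
We use an invariance argument from the Perron--Frobenius theory of positive maps \cite{EH}. Let $B_{ij}$ be the linear map $(e_{k-1},w_{k-1})\mapsto(e_k,w_k)$ in (\ref{rec}). Let $Z$ be the limit of the second moment matrix of $(e_k,w_k)$ divided by $f_k$. Then $\E[B_{ij}ZB_{ij}^T]=\rho Z$, so $\cR(Z)$ is invariant under every $B_{ij}$. Let $\mathcal X$ and $\mathcal W$ be the projections of $\cR(Z)$ onto the two components. Then $\mathcal X\neq\{0\}$, and $\pi_\ell=0$ exactly when $v_\ell\perp\mathcal X$. Moreover, $\mathcal W$ is invariant under every $Q_j$, and if $\mathcal W=\{0\}$, then $\mathcal X$ is invariant under every $P_i$.

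(i) A subspace invariant under $Q_j$ contains $A_{(j)}$ or is orthogonal to it. By connectedness, $\mathcal W$ is $\{0\}$ or $\cR(A)$. In the first case, the same argument for the rows gives $\mathcal X=\cR(A^T)$.

In the second case, suppose that $a_i\notin\mathcal X$. Invariance forces $(Ae+w-Q_jw)^{(i)}=0$ for all $(e,w)\in\cR(Z)$ and all $j$. Hence, for every $w\in\cR(A)$, the number $(Q_jw)^{(i)}$ does not depend on $j$. So the vectors $A_{ij}A_{(j)}/\|A_{(j)}\|_2^2$ all coincide. As $r\ge2$, they vanish, and $a_i=0$, a contradiction. Again $\mathcal X=\cR(A^T)$.

(ii) If $\pi_r=1$, then (\ref{gam}) and (\ref{lim}) give $\Omega=0$, so $\mathcal W=\{0\}$. Hence $\mathcal X=\operatorname{span}\{v_r\}$ is invariant under every $P_i$, which is the stated condition.

Conversely, assume the condition, and let $J$ index the rows parallel to $v_r$. The drawn row lies in $J$ with probability $\|Av_r\|_2^2=\lambda_r$, and $u_r$ is supported on $J$. So
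\[
f_{k+1,r}=q_rf_{k,r}+\sum_{i\in J}\E[(w_{k+1}^{(i)})^2]\ge q_rf_{k,r}+g_{k+1,r}.
\]
Since $r$ is active, this gives $\rho\ge q_r$, so $\gamma=\lambda_r$. Dividing by $f_k$ then gives $\omega_r=0$. The second identity in (\ref{lim}) now forces $\Omega=0$, and the first gives $\pi_r=1$. \qed
\end{pf}

\begin{rmk}
Almost every matrix satisfies the hypothesis of (i). For such a matrix, the mean squares of all components have the same asymptotic rate, although their means (\ref{ZL}) do not. In mean square, the conclusions drawn in \cite{ZL} therefore hold in the quantitative form of Theorem \ref{limit}, but not literally.
\end{rmk}

We turn to a fixed iteration. We take $z_0=b-Ax_0$, which includes the usual choice $x_0=0$, $z_0=b$. Then $w_0=-Ae_0$ and $\beta_\ell=-\sigma_\ell\alpha_\ell$.

\begin{thm}\label{finite}
There is an absolute constant $C$ with the following property. Let $x_k$ be generated by Algorithm \ref{alg1} with $z_0=b-Ax_0$, and suppose that $\vartheta=|\alpha_r|/\|e_0\|_2>0$. Then for every $k\ge1$,
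\begin{equation}\label{fin}
\frac{\sum_\ell\sigma_\ell^2\,\E[\langle x_k-x_\star,v_\ell\rangle^2]}{\E[\|x_k-x_\star\|_2^2]}\le C(\ln\kappa)^4\Big(1+\frac{\kappa^2}{k}\ln\frac\kappa\vartheta\Big)^2\sigma_r^2 .
\end{equation}
\end{thm}

\begin{pf}
Set
\[
N=\lceil100\ln\kappa\rceil,\qquad \mu=3\lambda_r+\frac6k\Big(N+\ln\frac1\vartheta\Big),\qquad H=\Big\lfloor\frac N{16\mu}\Big\rfloor .
\]
As $\lambda_r=\kappa^{-2}$, it suffices to prove $F_k\le C'N^4\mu^2\lambda_r^{-1}f_k$ with $C'$ absolute. Note that $N\mu\le N^4\mu^2\lambda_r^{-1}$. If $H<2N^2$, then $32N\mu>1$, and the claim follows from $F_k\le f_k$. So assume $H\ge2N^2$, which implies $\mu\le1/(32N)$. Put
\[
h_t=f_t+Hg_t,\qquad K=17N^2/H\in[272N\mu,\,544N\mu].
\]
We will show that $h_t$ is locally close to a polynomial of degree $N$, and hence cannot drop abruptly.

We first split the spectrum of $\cT$. It has at most $3\kappa^4$ points, and $\mu\ge\kappa^{-2}$. So there is $\theta\in[\mu,2\mu]$ such that $1-\theta$ is at distance at least $1/(7\kappa^6)$ from it. Since the spectrum lies in $[0,1]$, the circles $|\zeta-1|=\theta$ and $|\zeta|=1-\theta$ keep the same distance from it. By Lemma \ref{oper}, the resolvent on these circles has norm at most $7203\kappa^{20}\le\kappa^{47}$. Let $\Pi$ be the spectral projector for the eigenvalues above $1-\theta$. Cauchy's formula on the two circles gives
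\[
\|(\cT-I)^d\Pi\|\le\kappa^{47}(2\mu)^d,\qquad \|\cT^t(I-\Pi)\|\le\kappa^{47}\ee^{-\mu t}.
\]
Moreover, $h_t=\varphi(\cS_t)$ for a linear functional with $\|\varphi\|\le2\kappa H\le N\kappa^3$. By the choice of $N$, both $\kappa^{47}\|\varphi\|$ and $H$ are at most $N\ee^{N/2}\le\ee^N$.

Fix an integer $t\ge k/2$. For integers $0\le j\le H$,
\begin{equation}\label{exp}
h_{t+j}=\sum_{d\ge0}\binom jd\varphi\big((\cT-I)^d\Pi\cS_t\big)+\varphi\big(\cT^{t+j}(I-\Pi)\cS_0\big).
\end{equation}
By (\ref{f1}) and $\lambda_r\le1/2$, we have $f_t\ge q_r^{2t}\alpha_r^2\ge\ee^{-3\lambda_rt}\vartheta^2f_0$. Also $\|\cS_0\|\le2f_0$. So the last term of (\ref{exp}) has modulus at most
\[
2\ee^{N-\mu t}f_0\le2\ee^{-2N}f_t\le h_t/H .
\]
The terms with $d>N$ vanish for $j\le1$. For all $j\le H$, their sum has modulus at most
\[
\ee^Nh_t\sum_{d>N}\frac{(N/8)^d}{d!}\le\ee^Nh_t\sum_{d>N}\ee^{-d}\le h_t .
\]
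The terms with $d\le N$ define a real polynomial $p(j)$ of degree at most $N$. By (\ref{bal}), $0\le h_{t+j}\le f_t+(j+H)g_t\le2h_t$. Hence $|p(j)|\le4h_t$ for $j=0,\dots,H$.

Let $M=\max_{[0,H]}|p|$. Markov's inequality for polynomials \cite{BE} states that $|p'|\le2N^2M/H$ on $[0,H]$. Comparing each point with the nearest integer, as in \cite{EZ}, we get $M\le4h_t+N^2M/H$, so $M\le8h_t$. Thus $|p(1)-p(0)|\le16N^2h_t/H$. By (\ref{bal}) and $g_{t+1}\le h_t/H$,
\begin{equation}\label{slow}
F_t+HG_t=h_t-h_{t+1}+g_{t+1}\le\frac{16N^2+3}{H}\,h_t\le Kh_t\qquad(t\ge k/2).
\end{equation}

It remains to compare $h_k$ with $f_k$. If $Hg_k\le f_k$, then $F_k\le2Kf_k$, and we are done. Otherwise $h_k\le2Hg_k$. Let $s=\lfloor1/(16K)\rfloor$, which is at most $k/16$ because $K\ge1/k$. By (\ref{slow}), $h_{t+1}\ge(1-K)h_t$ for $t\ge k/2$. So for $0\le d\le s$ we have $h_{k-d}\le2h_k$, and then $G_{k-d}\le4Kg_k$. Since $q_\ell^{2d}\ge1-2d\lambda_\ell$,
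\[
\sum_\ell q_\ell^{2d}g_{k-d,\ell}\ge g_{k-d}-2dG_{k-d}\ge(1-8dK)g_k\ge\frac{g_k}2 .
\]
All terms of (\ref{f2}) are nonnegative, as $\alpha_\ell\beta_\ell\le0$. Therefore
\[
f_k\ge\lambda_r(s+1)^2\frac{g_k}2\ge\frac{\lambda_rg_k}{512K^2}.
\]
Finally, (\ref{slow}) gives $F_k\le Kf_k+17N^2g_k\le(K+8704N^2K^2\lambda_r^{-1})f_k$, which proves the claim. \qed
\end{pf}

\begin{rmk}
Example \ref{ex3} shows that (\ref{fin}) is optimal up to its logarithmic factors for all $k\ge\kappa$. In particular, the square cannot be removed. We do not know whether the factor $(\ln\kappa)^4$ is needed for finite $k$; by (\ref{three}), it disappears in the limit.
\end{rmk}

When the spectrum has a gap, the subspace splitting of \cite{JJL} can be combined with Lemma \ref{second} to give explicit constants.

\begin{thm}\label{gap}
Suppose that $z_0=b-Ax_0$ or $w_0=0$, and that $\lambda_s>2\lambda_{s+1}$ for some $s<r$. Let $f_k^+$ and $g_k^+$ be the sums of $f_{k,\ell}$ and $g_{k,\ell}$ over $\ell\le s$, and let $f_k^-$ and $g_k^-$ be the sums over $\ell>s$. With $\chi=\lambda_{s+1}/(\lambda_s-2\lambda_{s+1})$, we have for every $k\ge0$
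\[
f_k^+\le(1-\sigma_s^2)^k(f_0^++kg_0^+)+\chi\Big(f_k^-+(1+\chi)\frac{g_k^-}{\sigma_{s+1}^2}\Big).
\]
\end{thm}

\begin{pf}
Write $\lambda=\lambda_{s+1}$. In both cases $\alpha_\ell\beta_\ell\le0$, so (\ref{f1}) gives $f_{k+1,\ell}\ge q_\ell^2f_{k,\ell}$. Summing over $\ell>s$ and using (\ref{bal}), we obtain
\[
f_{k+1}^-\ge(1-2\lambda)f_k^-,\qquad f_{k+1}^+\le q_sf_k^++\lambda f_k^-+g_{k+1}.
\]
By the choice of $\chi$, it follows that
\begin{equation}\label{cone}
f_{k+1}^+-\chi f_{k+1}^-\le q_s(f_k^+-\chi f_k^-)+g_{k+1}.
\end{equation}
By (\ref{g}) and (\ref{bal}), the same inequalities hold for $g^\pm$, without the added term $g_{k+1}$. Hence for $t\le k$,
\[
g_t\le q_s^tg_0^++(1+\chi)g_t^-\le q_s^tg_0^++(1+\chi)(1-2\lambda)^{t-k}g_k^- .
\]
Now iterate (\ref{cone}) and use $\sum_{d\ge0}\big(q_s/(1-2\lambda)\big)^d\le\chi/\lambda$. \qed
\end{pf}

\begin{rmk}
This is preconvergence in mean square. The error along $v_1,\dots,v_s$ decays at the rate set by $\sigma_s$ until it reaches a floor. For a large gap, the floor is about $\sigma_{s+1}^2/\sigma_s^2$ times the slow error $f_k^-+g_k^-/\sigma_{s+1}^2$.
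\end{rmk}

\section{Examples}\label{sec4}
In all examples, $A$ is scaled so that $\|A\|_F=1$, $x_0=0$, $z_0=b$, and $x_\star$ has a nonzero component along every $v_\ell$. Thus $\sigma_*=\sigma_r$.

The first two examples use the notation of the proof of Theorem \ref{limit} and the following estimates. If $\Delta_\ell:=\rho-q_\ell^2=2\lambda_\ell-\gamma-\lambda_\ell^2$ is positive, then
\begin{equation}\label{up}
\omega_\ell\le\frac{\delta'_\ell\gamma^2}{2\Delta_\ell},\qquad
\pi_\ell\le\frac{2\lambda_\ell\omega_\ell}{\Delta_\ell^2}+\frac{4\delta_\ell\gamma}{\Delta_\ell}.
\end{equation}
Indeed, (\ref{g}) and (\ref{lim}) give $\Delta_\ell\omega_\ell\le\delta'_\ell\gamma\Omega$, and (\ref{Om}) gives the first estimate. For the second, divide (\ref{f2}) by $f_k$. The first term tends to zero, and
\[
\limsup_{k\to\infty}Y_{k-d,\ell}/f_k\le2\delta_\ell(\gamma+2\Omega)\rho^{-d-1}\le4\delta_\ell\gamma\rho^{-d-1}.
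\]
We may pass to the limit term by term, since $f_{k-d}/f_k=O(\rho^{-d})$ uniformly in $0\le d\le k$ for large $k$, and $q_\ell^2<\rho$. Summing the two series gives (\ref{up}).

\begin{exa}\label{ex1}
Fix $\tau>\sqrt2$, and let $A$ be a multiple of $\tau I-(\tau-1)vv^T$, where $v=n^{-1/2}(1,\dots,1)^T$. Then $r=n$, $u_r=v_r=v$, and $\sigma_\ell=\tau\sigma_r$ for $\ell<r$. All rows and columns have the same norm, so $\delta_r=\delta_r'=\lambda_r$, which tends to $0$ as $n\to\infty$.

Suppose that $\gamma\le(2-\varepsilon)\lambda_r$ for a fixed $\varepsilon>0$ and infinitely many $n$. For large such $n$ we have $\Delta_r\ge\varepsilon\lambda_r/2$, and (\ref{up}) gives $\pi_r=O(\lambda_r)$. Then $\sum_\ell\lambda_\ell\pi_\ell\ge(\tau^2-o(1))\lambda_r$, contrary to (\ref{two}). So $\gamma/\lambda_r\to2$, and (\ref{lim}) and (\ref{two}) give
\[
\sigma_r^{-2}\sum_\ell\sigma_\ell^2\pi_\ell\to2,\qquad 1-\pi_r\to\frac1{\tau^2-1}.
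\]
Hence (\ref{two}) is optimal. Taking any $\tau\ge2$ shows the same for (\ref{tail}).
\end{exa}

\begin{exa}\label{ex2}
Fix $1<\tau<\sqrt2$, let $\varepsilon\to0^+$, and let $A$ be a multiple of the block diagonal matrix with blocks
\[
\frac1{\sqrt2}\begin{bmatrix}1&\tau\varepsilon\\1&-\tau\varepsilon\end{bmatrix},\qquad
\frac12\begin{bmatrix}1+\varepsilon&1-\varepsilon\\1-\varepsilon&1+\varepsilon\end{bmatrix}.
\]
Its singular values are proportional to $1,1,\tau\varepsilon,\varepsilon$, and $\delta_3,\delta_4,\delta_4'$ are $O(\varepsilon^2)$. The second column is parallel to $u_3$ and orthogonal to the other columns. Therefore $f_k\ge g_{k,3}=q_3^k\beta_3^2$ for $k\ge1$, which gives $\gamma\le\lambda_3=\tau^2\lambda_4$.

It follows that $\Delta_4\ge(2-\tau^2-o(1))\lambda_4$, so $\pi_4=O(\varepsilon^2)$ by (\ref{up}). Also $\pi_1+\pi_2\le3\varepsilon^2$ by (\ref{three}). Hence $\pi_3\to1$. Since $\Delta_3=(1-o(1))(2\lambda_3-\gamma)$, the second estimate in (\ref{up}) gives $\omega_3\ge(1-o(1))(2\lambda_3-\gamma)^2/(2\lambda_3)$. Finally,
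\[
\gamma+\frac{(2\lambda_3-\gamma)^2}{2\lambda_3}=\frac{3\lambda_3}2+\frac{(\lambda_3-\gamma)^2}{2\lambda_3},
\]
so (\ref{lim}) yields $\sum_\ell\sigma_\ell^2\pi_\ell\ge(\tfrac32\tau^2-o(1))\sigma_4^2$. Letting $\tau\to\sqrt2$ shows that the constant $3$ in (\ref{three}) is optimal, already for $4\times4$ matrices.
\end{exa}

\begin{exa}\label{ex3}
Let $v_1=(1,1)^T/\sqrt2$, $v_2=(1,-1)^T/\sqrt2$ and $\lambda=\kappa^{-2}\le1/4$. Take
\[
A=\sqrt{1-\lambda}\,v_1v_1^T+\sqrt\lambda\,v_2v_2^T,\qquad e_0=v_1+\sqrt\lambda\,v_2 .
\]
Then $\vartheta\ge1/(2\kappa)$ and $\delta_2=\lambda$, and rows and columns are drawn uniformly. One column step gives $g_1=\lambda(1-\lambda^2)$ and $X_{1,2}=\lambda(1-\lambda)^2$. By (\ref{g}) and the monotonicity of $g_t$, we have $\ee^{-3}\lambda\le g_t\le\lambda$ for $1\le t\le\kappa^2$.

Let $\kappa\le k\le\kappa^2$. The row $i$ drawn at step $k$ is independent of $w_k$ and satisfies $(Ae_k)^{(i)}=-w_k^{(i)}$. Hence $F_k\ge g_k/2\ge\ee^{-3}\lambda/2$. On the other hand, (\ref{bal}) gives $\sum_{t<k}F_t\le f_0+k\lambda\le3$, so $\sum_{t\le k}Y_{t,2}\le8\lambda$. By (\ref{f2}),
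\[
f_{k,2}\le3\lambda+k^2\lambda^2+8\lambda\le12k^2\lambda^2 .
\]
Therefore $f_k\le2F_k+12k^2\lambda^2\le500k^2\lambda F_k$, that is,
\[
\frac{\E[\|A(x_k-x_\star)\|_2^2]}{\E[\|x_k-x_\star\|_2^2]}\ge\frac1{500}\Big(\frac{\kappa^2}k\Big)^2\sigma_r^2 .
\]
For $k>\kappa^2$, the quotient is trivially at least $\sigma_r^2$. So (\ref{fin}) is attained up to logarithmic factors for all $k\ge\kappa$.

For the RK method on the same data, Theorem \ref{gap} with $w_0=0$ gives $f_{k,1}\le\lambda^k+4\lambda f_{k,2}$, while $f_{k,2}\ge\lambda(1-\lambda)^{2k}$. Its quotient is thus $O(\sigma_r^2)$ from the second step on, whereas that of the REK method is still of order $\sigma_1^2$ at step $\lceil\kappa\rceil$.
\end{exa}

\end{document}
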